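# Satisfiability of Temporal Specifications Based on Possibility Measure: A Dichotomy for Continuous t-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a temporal specification has a countable possibilistic Kripke structure as a model, when transition possibilities are composed by a continuous t-norm. A specification consists of a formula required at some state and an invariant required at all states. Fix the t-norm and a finite set of thresholds containing 1 and at least one other number. If the thresholds are commensurable in each Archimedean summand of the t-norm, satisfiability is EXPTIME-complete for possibilistic CTL and 2EXPTIME-complete for possibilistic CTL\*. Otherwise it is $\Sigma^1_1$-hard already for possibilistic CTL, and satisfiability in finite structures is undecidable. For max-min and max-Łukasiewicz composition, the complexity bounds hold with arbitrary rational thresholds written in binary. For max-product composition, the undecidability results hold for single formulae with thresholds $0$, $1/3$ and $1/2$, so the valid formulae have no effective axiomatization.

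**Index Terms.** Possibilistic Kripke structure, possibility measure, temporal logic, satisfiability, triangular norm.

## I. Introduction

Temporal verification rests on two decision problems. Model checking asks whether a given system meets a specification, and satisfiability asks whether any system does. The second problem underlies consistency checking, entailment between requirements, and the search for complete proof systems. For classical Kripke structures it is EXPTIME-complete for CTL [5], [6] and 2EXPTIME-complete for CTL\* [7], [8]. Uncertainty can change this drastically: Chodil and Kučera [4] proved that satisfiability of probabilistic CTL is $\Sigma^1_1$-hard.

Li and Li [1] founded a non-additive alternative. They defined countable possibilistic Kripke structures, equipped their paths with a possibility measure using max-min composition, and computed the possibility of $\omega$-regular properties in finite structures. Their first proposal for further work was to replace max-min by other compositions, notably max-product. They also proposed passing to branching time, and the resulting logic PoCTL is studied in [2].

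The closest result on satisfiability is due to Li [3]. For max-min composition, and for structures with finitely many transition values, PoCTL is EXPTIME-complete and has a complete finitary axiomatization. It is also shown in [3] that this restriction on values changes the set of satisfiable formulae. The structures of [1], arbitrary linear-time properties under the possibility operator, and all other compositions therefore lie outside that result.

In this paper, these three extensions are treated together. For every continuous t-norm and every finite threshold set (containing 1 and another number), we determine whether satisfiability of a formula together with an invariant is decidable. The criterion is arithmetic. Within each Archimedean summand, an additive generator turns thresholds into costs, and the problem is decidable exactly when the finite nonzero costs have rational ratios. In that case it has the same complexity as classical satisfiability. With rational thresholds, max-min and max-Łukasiewicz composition fall on the decidable side, whereas max-product is highly undecidable.

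Several ideas come from earlier work. The decision procedure combines satisfiability games (see [9]), the LTL tableau [10], and the clock regions of Alur and Dill [11]. For timed CTL, satisfiability is undecidable [12], while La Torre and Napoli [13] decided satisfiability over timed graphs in the absence of equality constraints. The additional difficulty here is that a possibility is a supremum of limits, and neither need be attained. We handle this by letting one player set *markers* which the other must pass.

For undecidability, Miller [14] showed that irrational constants let timed automata simulate counters. Encoding a counter as $2^{-n}$, and simulating with open constraints, are known from hybrid systems [15], [16]. A timed automaton, however, can impose several overlapping deadlines on one run. Different PoCTL requirements may be witnessed on different branches, so our simulation works with a single strict deadline at a time. It must also enforce liveness along a path whose possibility may be zero.

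Section II gives the definitions and states the dichotomy. Sections III and IV prove its two halves. Section V contains an example, and Section VI concludes.

## II. Possibilistic Kripke structures and possibility measures over t-norms

### A. Continuous t-norms

A continuous t-norm $\otimes$ is a continuous, associative, commutative and monotone operation on $[0,1]$ with unit 1. We use the ordinal sum theorem [17]. There is a countable family of intervals $[a,b]$ with disjoint nonempty interiors, called *summands*. Each has a continuous strictly decreasing *generator* $g:[a,b]\to[0,\infty]$ with $g(b)=0$, unique up to a positive factor, such that

$$x\otimes y=g^{-1}(\min\{g(x)+g(y),\,g(a)\})\qquad(x,y\in[a,b]).\tag{1}$$

If $x,y$ lie in no common summand, then $x\otimes y=\min\{x,y\}$. A summand is *strict* if $g(a)=\infty$, and *nilpotent* otherwise. The minimum has no summands. The product and the Łukasiewicz t-norm have the single summand $[0,1]$, with generators $-\ln x$ and $1-x$.

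The residuum $p\Rightarrow x=\max\{y\mid p\otimes y\le x\}$ equals 1 exactly when $p\le x$. It satisfies

$$\begin{gathered}p\otimes y>x\iff y>(p\Rightarrow x),\\ p'\Rightarrow(p\Rightarrow x)=(p\otimes p')\Rightarrow x,\qquad p\otimes(p\Rightarrow x)=\min\{p,x\}.\end{gathered}\tag{2}$$

For $x<p$,

$$p\Rightarrow x=\begin{cases}g^{-1}(g(x)-g(p))&\text{if }x,p\text{ lie in a common summand},\\ x&\text{otherwise}.\end{cases}\tag{3}$$

The *value* $w$ of a finite or infinite sequence $p_0,p_1,\ldots$ is the infimum of the products $p_0\otimes\cdots\otimes p_n$. The empty sequence has value 1. By continuity, $w$ is the product of the values of any finite prefix and the remaining tail. If $[a,b]$ is a summand and all $p_i\ge a$, then

$$\min\{w,b\}=g^{-1}\Big(\min\Big\{\sum_i g(\min\{p_i,b\}),\ g(a)\Big\}\Big).\tag{4}$$

If $\inf_i p_i$ lies in none of the half-open summands $[a,b)$, it is idempotent and equals $w$.

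### B. The possibility measure

**Definition 1** ([1]). A *possibilistic Kripke structure* is a tuple $M=(S,P,AP,L)$, where $S$ is countable and nonempty, $L:S\to2^{AP}$, and $P:S\times S\to[0,1]$ satisfies $\sup_{s'}P(s,s')=1$ for every $s$. Paths follow edges with $P>0$.

We omit the initial distribution, because formulae are evaluated at states.

**Definition 2.** The value $w(\pi)$ of a path is the value of its sequence of transition possibilities. For a set $E$ of infinite paths from $s$, put $Po_s(E)=\sup_{\pi\in E}w(\pi)$, with $\sup\emptyset=0$.

For $\otimes=\min$, this is the measure of [1].

**Proposition 1.** *The set of infinite extensions of a finite path $\hat\pi$ has possibility $w(\hat\pi)$.*

*Proof.* No extension has a larger value. If $\rho<w(\hat\pi)$, normality of $P$ and continuity allow us to append edges forever while every prefix keeps a value above $\rho$. The resulting path has value at least $\rho$. ∎

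### C. Temporal specifications and the main theorem

A *threshold set* is a finite set $\Lambda\subseteq[0,1]$ with $1\in\Lambda$ and $|\Lambda|\ge2$.

**Definition 3.** The state and path formulae of PoCTL\* over $\Lambda$ are

$$\Phi::=\mathit{true}\mid \mathsf a\mid\neg\Phi\mid\Phi\wedge\Phi\mid Po_{\bowtie\lambda}(\varphi),\qquad
\varphi::=\Phi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi,$$

where $\mathsf a\in AP$, $\bowtie\in\{>,\ge\}$ and $\lambda\in\Lambda$. Path formulae have their LTL meaning, and $s\models Po_{\bowtie\lambda}(\varphi)$ iff $Po_s(\{\pi\mid\pi\models\varphi\})\bowtie\lambda$. In PoCTL, the argument of $Po$ must be $\bigcirc\Phi$, $\Phi_1\,\mathsf U\,\Phi_2$, or the negation of one of these.

A *specification* is a pair $(\Phi,\Psi)$ of state formulae. It is *satisfiable* if, in some structure, $\Phi$ holds at some state and the *invariant* $\Psi$ holds at all states. It is *finitely satisfiable* if the structure can be finite. A single formula is the case $\Psi=\mathit{true}$.

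We use $\lozenge$, $\square$, $Po_{\le\lambda}$, $Po_{<\lambda}$ and $Po_{=\lambda}$ as the usual abbreviations.

**Definition 4.** $\Lambda$ is *commensurable in a summand* $[a,b]$ if any two finite nonzero numbers $g(\lambda)$, $\lambda\in\Lambda\cap[a,b]$, have a rational ratio. It is *commensurable* if this holds in every summand.

For the product, $\{0,\frac14,\frac12,1\}$ is commensurable and $\{0,\frac13,\frac12,1\}$ is not.

**Theorem 2** (Dichotomy). *Fix a continuous t-norm and a threshold set $\Lambda$.*

*(i) If $\Lambda$ is commensurable, satisfiability of specifications is EXPTIME-complete for PoCTL and 2EXPTIME-complete for PoCTL\*. The same holds for single formulae.*

*(ii) If $\Lambda$ is not commensurable in a summand $[a,b]$, satisfiability of PoCTL specifications is $\Sigma^1_1$-hard and their finite satisfiability is $\Sigma^0_1$-hard. Both bounds hold for single formulae if, in addition, $0\in\Lambda$ and the summand is strict or has $a>0$.*

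**Corollary 3.** *Let $\otimes$ be a finite, possibly empty, ordinal sum of affine copies of the product and Łukasiewicz t-norms, with rational endpoints. Allow all rational thresholds, written in binary.*

*If there is no product summand, satisfiability of formulae and of specifications is EXPTIME-complete for PoCTL and 2EXPTIME-complete for PoCTL\*. Otherwise satisfiability of PoCTL formulae is $\Sigma^1_1$-hard, and neither the valid formulae nor the formulae valid in finite structures are recursively enumerable.*

## III. Satisfiability for commensurable thresholds

Throughout this section $\Lambda$ is commensurable. We regard a number $x$ as a *timer*, which an edge of possibility $p$ changes to $p\Rightarrow x$. By (2), a finite path of value $w$ changes it to $w\Rightarrow x$. The timer *expires*, meaning that it becomes 1, exactly when $w\le x$.

### A. Timers and regions

**Lemma 4.** *Discarding all summands that are disjoint from $\Lambda$ does not change the truth of any formula over $\Lambda$ in any structure.*

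*Proof.* Let $w$ and $w'$ be the values of a path before and after the change. By (4) and the sentence following it, either $w=w'$, or $w<w'$ and both lie in one discarded summand. Hence $w>\lambda$ iff $w'>\lambda$, for $\lambda\in\Lambda$.

Suppose a set of paths has $\sigma=\sup w<\lambda\le\sup w'$. For each of its paths with $w'>\sigma$, the number $w'$ lies in a discarded summand $[a,b]$ with $a\le\sigma<b$. There is only one such summand. Thus $b\ge\sup w'\ge\lambda$, so $\lambda\in[a,b]$, a contradiction. Both kinds of comparison are therefore preserved, and induction on formulae finishes the proof. ∎

We may now assume that there are finitely many summands. In each, scale $g$ so that all finite values $g(\lambda)$, $\lambda\in\Lambda\cap[a,b]$, are integers. After a further integer scaling if needed, choose an integer $K$ such that

- $1\le K\le g(a)$, and $K>g(\lambda)$ for all $\lambda\in\Lambda\cap(a,b]$;
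- $K=g(a)$ if $a\in\Lambda$ and the summand is nilpotent.

Write $a^+=g^{-1}(K)$. Obtain $D$ from $[0,1]$ by removing, for each summand, the points $x\in[a,b)$ with $K<g(x)<\infty$. Call the left endpoints of strict summands *exceptional*. They belong to $D$.

**Lemma 5.**

*(a) $D$ contains $\Lambda$ and is closed under every map $x\mapsto(p\Rightarrow x)$.*

*(b) $D$ contains a left neighbourhood of each nonzero $\lambda\in\Lambda$, and a right neighbourhood of each non-exceptional $x\in D\setminus\{1\}$.*

*(c) If $a$ is exceptional and an infinite sequence has value above $a$, all its sufficiently late tails have value above $a^+$.*

*Proof.* Part (a) follows from (3) and the choice of $K$. For (b), the removed set is a finite union of intervals: $(a,a^+)$ for strict summands and $[a,a^+)$ for nilpotent ones. No nonempty removed interval has its right endpoint in $\Lambda$, and its left endpoint lies in $D$ only if it is exceptional. In (c), the series in (4) converges, so its tails are eventually smaller than $K$. ∎

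Let $C$ consist of $\Lambda$, 0, the endpoints of the summands, and the points $g^{-1}(i)$ for integers $0\le i\le K$. Let $G$ be the group of increasing bijections $h$ of $[0,1]$ with the following two properties.

- $h$ fixes every point of $C$ and every point outside $D$.
- On each interval $[a^+,b]$ we have $g\circ h=f\circ g$, for some increasing bijection $f$ of $\mathbb R$ with $f(0)=0$ and $f(t+1)=f(t)+1$.

A *region* is an orbit of $G$ on $D^k$.

**Lemma 6.** *For $h\in G$ and $p\in[0,1]$, there is $h'\in G$ such that*

$$h(p)\Rightarrow h(x)=h'(p\Rightarrow x)\qquad\text{for all }x\in D.\tag{5}$$

*There are at most $(2|C|k^2)^k$ regions in $D^k$.*

*Proof.* For $x\ge p$ both sides of (5) equal 1, so let $x<p$. If $p$ lies in no interval $[a^+,b)$, then (3) and the definition of $D$ give $p\Rightarrow x=x$. The same applies to $h(p)$ and $h(x)$, so $h'=h$ works.

If $p\in[a^+,b)$, put $d=g(p)$. Obtain $h'$ from $h$ by replacing the function $f$ of this summand with $f'(t)=f(t+d)-f(d)$. Then $h'\in G$. For $a^+\le x<p$,

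$$g(h(p)\Rightarrow h(x))=f(g(x))-f(d)=f'(g(x)-d)=g(h'(p\Rightarrow x)).$$

For $x\in D$ below $a^+$, both sides of (5) equal $h(x)$.

A region is determined by the position of each coordinate relative to $C$, the order of the coordinates, and the order of the fractional parts of their $g$-values within each $[a^+,b]$. Indeed, $G$ preserves these data, and for two tuples with the same data a suitable $h$ is obtained by increasing interpolation. Counting the data gives the bound. ∎

A number $p\notin D$ acts on $D$ as the corresponding $a^+$ does. By (5), the region of $(x_1,\ldots,x_k,p)$ determines that of $(p\Rightarrow x_i)_i$. The latter is computed by applying (3) to a representative whose finite $g$-values are multiples of $1/(k+2)$.

### B. The satisfiability game

Fix a specification $(\Phi,\Psi)$ of length $n$, and replace subformulae $Po_{\ge0}(\varphi)$ by $\mathit{true}$. Let $\Theta$ consist of its $Po$-subformulae together with $Po_{\ge1}(\mathit{true})$. A subset of $AP\cup\Theta$ assigns a truth value to each state subformula. A *label* is such a subset that contains $Po_{\ge1}(\mathit{true})$ and makes $\Psi$ true.

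For $\theta=Po_{\bowtie\lambda}(\varphi)\in\Theta$, read $\varphi$ as an LTL formula whose atoms are its maximal state subformulae. Let $Q_\theta$ be the powerset of its set of subformulae. Let $Q$ be the disjoint union of the $Q_\theta$, and $N=|Q|$. Then $N=O(n)$ for PoCTL and $N=2^{O(n)}$ for PoCTL\*.

For a word $\tau_0\tau_1\cdots$ of labels, its *$\theta$-type* $q_i\in Q_\theta$ at position $i$ is the set of subformulae true there. The LTL expansion laws give a function $\delta$ with

$$q_i=\delta(\tau_i,q_{i+1}).\tag{6}$$

As in the standard tableau [10], the type sequence is the only solution of (6) in which, for each subformula $\varphi_1\mathsf U\varphi_2$, infinitely many $q_i$ contain $\varphi_2$ or omit $\varphi_1\mathsf U\varphi_2$.

A vector $u\in D^Q$ *fits* a label $\tau$ if, for every $\theta=Po_{\bowtie\lambda}(\varphi)\in\Theta\setminus\tau$ and every $q\in Q_\theta$ containing $\varphi$, the comparison $u_q\bowtie\lambda$ is false. The number $u_q$ is a promised upper bound on the values of paths of type $q$.

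**Definition 5.** The *satisfiability game* is played by Builder and Spoiler. Builder starts by choosing a label $\tau$ that makes $\Phi$ true, and a vector $u$ that fits it. The *markers* $m_q$, $q\in Q$, are initially 1. Each round has three stages.

1. For every $q$ with $m_q=1$ and $u_q<1$, Spoiler *renews* $m_q$ by choosing an element of $D$ greater than $u_q$.
2. Spoiler either keeps the current *challenge* or replaces it by opening a new one. In the first round she must open one. To do so she chooses $Po_{\bowtie\lambda}(\varphi)\in\tau$ and sets a timer $e$. If $\bowtie$ is $>$, then $e=\lambda$. Otherwise she chooses $e\in D$ with $e<\lambda$.
3. Builder may *raise* $e$ to a larger element of $D$. He then chooses $p\in(e,1]$, a label $\tau'$, and a vector $u'$ fitting $\tau'$, such that
$$u'_q\le(p\Rightarrow u_{\delta(\tau,q)})\qquad(q\in Q).\tag{7}$$
Play continues with $\tau'$, $u'$, $e'=(p\Rightarrow e)$ and $m'_q=(p\Rightarrow m_{\delta(\tau,q)})$.

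Builder loses if he cannot move. He wins an infinite play if both conditions below hold.

- **(W1)** For each $\theta$, if $(q_i)$ is the $\theta$-type sequence of the play's label word, then $m_{q_i}=1$ at the start of round $i$ for infinitely many $i$.
- **(W2)** If a challenge $Po_{\bowtie\lambda}(\varphi)$ is opened and never replaced, the label word from that round on satisfies $\varphi$. Moreover, if $\bowtie$ is $>$, Builder raises $e$ during this challenge.

A path may have value exactly $u_q$ although the timer $u_q$ never expires. Condition (W1) detects this convergence, because every larger timer must expire.

Along a play, write $p_i$ for the number chosen in round $i$. Put $w_{j,i}=p_j\otimes\cdots\otimes p_{i-1}$, and let $t_i$ be the value of $p_i,p_{i+1},\ldots$.

**Lemma 7.** *If $(\Phi,\Psi)$ is satisfiable, Builder has a winning strategy.*

*Proof.* Take a model. Let $v_q(s)$ be the possibility of the paths from $s$ whose word of true labels has initial type $q$. Builder walks through the model, starting where $\Phi$ holds. At state $s$ he plays its true label and maintains $u_q\ge v_q(s)$. He also keeps a witness path $\pi$ from $s$ for the current challenge, with $w(\pi)>e$.

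Such a witness exists when a challenge is opened. During a strict challenge, he raises $e$ into $D\cap(e,w(\pi))$ the first time this set is nonempty. In every round he follows the first edge $s\to s'$ of $\pi$, plays $p=P(s,s')$, and keeps the tail of $\pi$. Then $p>e$, and the tail has value above $p\Rightarrow e$ by (2).

To choose $u'$, observe from (6) that

$$p\otimes v_q(s')\le v_{\delta(\tau,q)}(s)\le u_{\delta(\tau,q)}.$$

Thus $x=(p\Rightarrow u_{\delta(\tau,q)})$ belongs to $D$ and is at least $v_q(s')$. If fitting imposes no condition on $q$, take $u'_q=x$. If it requires $u'_q\le\lambda$, then $v_q(s')\le\lambda$, and $\min\{x,\lambda\}$ works. If it requires $u'_q<\lambda$, then $v_q(s')<\lambda$. Lemma 5(b) gives $y\in D\cap[v_q(s'),\lambda)$, and $\min\{x,y\}$ works. The initial vector is chosen in the same way with $x=1$.

The play traces a path of the model, so $t_i\le u_{q_i}$ in round $i$. A marker renewed at $q_i$ therefore exceeds $t_i$, and hence exceeds some $w_{i,j}$. By (6) it is passed along $q_{i+1},q_{i+2},\ldots$ until it expires. An expired marker that is not renewed is still 1 in the next round. This proves (W1).

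A final challenge is followed along its witness. If it is strict and $e$ is never raised, Lemma 5(b) shows that $e$ is always exceptional. By (3), $e$ is then a constant $a$. Lemma 5(c) eventually puts $a^+$ in $D\cap(e,w(\pi))$, a contradiction. This proves (W2). ∎

**Lemma 8.** *If Builder has a winning strategy, $(\Phi,\Psi)$ is satisfiable.*

*Proof.* We first fix how Spoiler renews markers. Enumerate the rationals in $[0,1]$ as $\rho_0,\rho_1,\ldots$. In round $i$ she forms the finite set

$$R_i=\{w_{j,i}\Rightarrow\rho_l\mid j,l\le i\}.$$

If $u_q$ is an exceptional point $a$, she chooses $m_q=a^+$. Otherwise she chooses $m_q\in D$ greater than $u_q$ and no greater than any element of $R_i$ that exceeds $u_q$. Lemma 5(b) makes this possible.

In stage 2 we allow all her options, but restrict her free choices of $e$ to rationals. The finite plays consistent with these rules and Builder's strategy, taken at the starts of rounds, form a countable tree. Give each edge the number $p$ played on it, and each node its label $\tau$. Every branch is a play won by Builder.

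We claim that, at each node, $\theta=Po_{\bowtie\lambda}(\varphi)$ belongs to the label iff the paths whose label words satisfy $\varphi$ have possibility $\bowtie\lambda$. Let the node have depth $j$.

*Suppose $\theta$ belongs to the label.* Let Spoiler open $\theta$ there and keep it forever. The resulting path satisfies $\varphi$ by (W2). Let $e_i$ be the timer after any raise in round $i\ge j$. The timer never expires, and raises only increase it. Hence $w_{i,l}>e_i$ for all $l>i$, and so $t_i\ge e_i$.

If $\bowtie$ is $\ge$, Spoiler's choices of $e$ approach $\lambda$, so the supremum of these path values is at least $\lambda$. If $\bowtie$ is $>$, let $i$ be the round of the first raise. Then $t_i\ge e_i>(w_{j,i}\Rightarrow\lambda)$, and (2) gives $t_j>\lambda$.

*Suppose $\theta$ does not belong to the label.* Take any path from the node. Let $(q_i)$ be its $\theta$-type sequence, and let $U_i$ be $u_{q_i}$ in round $i$. Since $u$ fits the label and $Q_\theta$ is finite, it suffices to prove $t_j\le U_j$.

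Otherwise choose a rational $\rho$ with $U_j<\rho<t_j$, and put $r_i=(w_{j,i}\Rightarrow\rho)$ for $i\ge j$. By (7) and (2),

$$w_{j,i}\otimes U_i\le U_j<\rho=w_{j,i}\otimes r_i<t_j=w_{j,i}\otimes t_i.$$

Consequently $U_i<r_i<t_i$.

For all sufficiently large $i$ we have $r_i\in R_i$. Also, by Lemma 5(c), for all sufficiently large $i$ every exceptional $a<t_i$ satisfies $a^+<t_i$. By (W1), the marker $m_{q_i}$ is renewed in some round $i$ that is large in both senses. Either case of Spoiler's rule gives $m_{q_i}<t_i$. By (2), the inequality $m_{q_l}<t_l$ persists in all later rounds $l$. This marker never expires, contrary to (W1).

The claim is proved. Applied to $Po_{\ge1}(\mathit{true})$, it shows that the tree is normal. Induction on nesting depth now shows that every label records the actual truth values. Thus $\Psi$ holds everywhere and $\Phi$ holds at the root. ∎

### C. Complexity

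**Proposition 9.** *The winner of the game can be determined in time $2^{\mathrm{poly}(n,N,\log|C|)}$.*

*Proof.* Split each round into its elementary moves. A position holds discrete data and $O(N)$ timers. Identify two positions if their discrete data agree and their timers lie in the same region.

This equivalence is a bisimulation. A choice of timers is constrained only by comparisons with other timers and with $\Lambda$, so it is matched by its image under $h\in G$. A step with $p$ is matched by a step with $h(p)$, by (5). The matching preserves the label, the set of expired markers, the opening of challenges, and the occurrence of raises. Conditions (W1) and (W2) depend only on these observations. Winning strategies therefore transfer in both directions between the game and its finite quotient. By Lemma 6 and the paragraph following it, the quotient can be constructed within the stated time.

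A nondeterministic Büchi automaton with $\mathrm{poly}(n,N)$ states recognizes the observation sequences lost by Builder. It guesses one $\theta$, verifies its type sequence using (6) and the until conditions, and guesses the round from which (W1) or (W2) is violated.

A Büchi automaton with $r$ states has an equivalent deterministic parity automaton with $2^{O(r\log r)}$ states and $O(r)$ priorities [18]. A parity game with $v$ vertices and $d$ priorities can be solved in time $v^{O(d)}$ [19]. Applying this to the product of the quotient with the deterministic automaton gives the bound. ∎

**Proposition 10.** *For every continuous t-norm and threshold set, satisfiability of single formulae is EXPTIME-hard for PoCTL and 2EXPTIME-hard for PoCTL\*.*

*Proof.* Fix $\lambda\in\Lambda\setminus\{1\}$. In a CTL or CTL\* formula in negation normal form, recursively replace $\exists\varphi$ by $Po_{\ge1}(\varphi)$ and $\forall\varphi$ by $Po_{\le\lambda}(\neg\varphi)$. A finite classical model, with possibility 1 on its edges, satisfies the translation.

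Conversely, let the translation hold at $s$, and fix $\lambda<\rho<1$. The finite paths from $s$ of value above $\rho$ form a tree without leaves. All its infinite branches, and all their tails, have value at least $\rho>\lambda$. The translated universal requirements therefore apply to all of them. At a node of value $w$, a translated existential requirement has a witness of value above $w\Rightarrow\rho$, because this number is less than 1. By (2), that witness stays in the tree. By induction on formulae, the tree is a classical model of the original formula. The lower bounds of [5]–[7] now apply. ∎

Lemmas 4, 7 and 8 and Propositions 9 and 10 prove Theorem 2(i).

## IV. Satisfiability for incommensurable thresholds

Suppose now that $\Lambda$ is not commensurable in a summand $[a,b]$. After scaling $g$, there are $\lambda,\mu\in\Lambda\cap[a,b)$ with

$$g(\lambda)=1,\qquad g(\mu)=\alpha\in(0,1),\qquad\alpha\text{ irrational}.$$

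Put $\Gamma=\mathbb Z+\alpha\mathbb Z$. We use repeatedly that the fractional parts $\{k\alpha\}$, $k\ge1$, form a dense subset of $(0,1)$.

### A. Energy automata

**Definition 6.** An *energy automaton* is a finite directed multigraph with an initial vertex, a distinct final vertex without outgoing edges, and finitely many registers. For each register $y$, every edge carries either an update $y:=y+\gamma$ or a *reset* $y:=\gamma$, where $\gamma\in\Gamma$. Edges from the initial vertex reset all registers.

A *run* is a path $e_0e_1\cdots$ from the initial vertex that is infinite or ends at the final vertex. Write $y(n)$ for the value of $y$ after $e_n$.

- The run is *safe* if, from each reset of a register until just before its next reset (or for the rest of the run), its values have a positive lower bound.
- The run is *$B$-good* if all values lie in $(0,B)$ and, when the run is infinite, every register is reset infinitely often.

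Consider a nondeterministic two-counter machine, started with zero counters. Its transitions may test counters for zero or nonzero, and change each by $-1$, 0 or 1. Decrements are guarded by nonzero tests. Call a computation *successful* if it enters the halting location, or enters a distinguished location infinitely often.

The existence of a successful computation is $\Sigma^1_1$-hard for machines without a halting location [20]. It is $\Sigma^0_1$-hard for machines without a distinguished location [21].

**Lemma 11.** *From a machine one can compute an energy automaton and an integer $B$ such that:*

*(a) a successful computation yields a $B$-good run, which is finite if the computation is finite;*

*(b) a safe run yields a successful computation.*

*Proof.* **Step 1: strict inequalities.** Take a sequence of machine transitions that respects the control locations. Attach a real vector $z_t=(x_{1,t},x_{2,t},\eta_t)$ to each time $t$. Writing $x_t$ for either counter coordinate, require

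$$|16x_0-8|<1,\qquad 32\eta_0<1,\qquad 4\eta_{t+1}<\eta_t.\tag{8}$$

According as transition $t$ increments, preserves or decrements this counter, require

$$|2x_{t+1}-x_t|<\eta_t,\qquad |x_{t+1}-x_t|<\eta_t,\qquad\text{or}\qquad|x_{t+1}-2x_t|<\eta_t.\tag{9}$$

Finally, require

$$8x_t>3\ \text{ for a zero test},\qquad 8x_t<3\ \text{ for a nonzero test}.\tag{10}$$

If the sequence is a computation with counter values $n_t$, then $x_t=2^{-n_t-1}$ and $\eta_t=5^{-t}/64$ solve this system. Each vector occurs in finitely many inequalities, all strict. We can therefore perturb all coordinates, by sufficiently small amounts depending on $t$, to obtain a solution in numbers of the form $\{k\alpha\}$.

Conversely, suppose there is a real solution. Assume inductively that the first $t$ transitions are legal, and put $\xi_s=2^{n_s+1}x_s$ for $s\le t$. Since $n_s\le s$, (9) gives $|\xi_{s+1}-\xi_s|<2^{s+1}\eta_s$. By (8),

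$$|\xi_t-1|<\tfrac18+4\eta_0<\tfrac14.$$

Thus $x_t>3/8$ if $n_t=0$, and $x_t<5/16$ if $n_t\ge1$. By (10), transition $t$ is legal too. So the sequence is a computation.

**Step 2: checking the inequalities.** Each inequality can be written as one or two conditions $\ell(z_t,z_{t+1})>0$, where $\ell$ belongs to a fixed finite set of affine forms with integer coefficients. Attach the initial conditions to transition 0. Choose an integer $A$ that exceeds the sum of the absolute values of the coefficients of each form, including its constant. Use two registers $y_{\ell,0},y_{\ell,1}$ for each form.

The automaton works in blocks $t=0,1,\ldots$. Block $t$ starts by resetting all $y_{\ell,t\bmod2}$ to $A$; block 0 resets both banks. It then spells the three coordinates of $z_t$ in turn. A coordinate is spelled by an arbitrary nonempty sequence of edges, each carrying a *digit* $\alpha$ or $\alpha-1$. Its value is the sum of the digits.

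During blocks $t$ and $t+1$, each digit is added to $y_{\ell,t\bmod2}$, multiplied by the coefficient of its coordinate in $\ell(z_t,z_{t+1})$. The last edge of block $t+1$ chooses transition $t$ from the current control location. For each form $\ell$ required by this transition, it adds the constant of $\ell$ minus $A$ to $y_{\ell,t\bmod 2}$. That register now equals $\ell(z_t,z_{t+1})$. A halting transition leads to the final vertex.

**Step 3: forcing progress.** Add two registers $v,v'$. The first edge, and each edge choosing a transition into the distinguished location, resets them to $(\alpha,1-\alpha)$. Every other edge comes in two versions, which add $(\alpha-j,\,j-\alpha)$ for $j=0,1$.

Always $v+v'=1$. Both registers are therefore positive exactly when $v$ runs through $\{\alpha\},\{2\alpha\},\ldots$ after each reset. This sequence has infimum 0. Hence an infinite safe run resets $v$ infinitely often.

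It follows that a safe run completes all its blocks, and that its transition sequence halts or enters the distinguished location infinitely often. Positivity gives (8)–(10), so Step 1 proves (b).

For (a), take the perturbed solution of Step 1. Spell $\{k\alpha\}$ through the partial sums $\{\alpha\},\ldots,\{k\alpha\}$, and choose the edge versions that keep $v$ in $(0,1)$. This run is $2A$-good. ∎

### B. Encoding runs by possibility bounds

Give an edge of possibility $p$ the *cost* $g(\min\{p,b\})$ if $p\ge a$, and $\infty$ otherwise. Costs add along paths. Abbreviate

$$\lozenge_{<1}\chi=Po_{>\lambda}(\lozenge\chi),\qquad\lozenge_{<\alpha}\chi=Po_{>\mu}(\lozenge\chi),\qquad\bigcirc_{<1}\chi=Po_{>\lambda}(\bigcirc\chi).$$

By (4) and Proposition 1, $\lozenge_{<c}\chi$ holds iff some finite path of cost less than $c$ reaches a $\chi$-state. Likewise, $\bigcirc_{<1}\chi$ holds iff some edge of cost less than 1 does.

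**Lemma 12.** *From an energy automaton and an integer $B$ one can compute a PoCTL specification such that:*

*(a) a $B$-good run yields a model, which is finite if the run is finite;*

*(b) a model yields a safe run.*

*Proof.* One sequence of states, the base, will be subject to upper cost bounds. Each register will have a sequence subject to lower cost bounds. The register's value corresponds to the lead of its sequence over the base.

Choose an integer $R$ so large that $H=R(1+\alpha)>B+1$ and, for every constant $\gamma$ of the automaton, $H-\gamma$ has positive coefficients in the basis $1,\alpha$. For each register $y$ and edge $e$, with constant $\gamma$, fix a decomposition

$$H-\gamma=c_1+\cdots+c_r,\qquad c_j\in\{1,\alpha\},\quad r\ge2.\tag{11}$$

Here $r$ and the $c_j$ depend on $y$ and $e$.

**Schedules.** A *schedule* of a run $e_0e_1\cdots$ is a word whose positions carry sets of marks, placed as follows.

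- There are base positions $0=k_0<k_1<\cdots$, and $k_n$ carries $\beta_{n\bmod2}$. If the run has $l$ edges, the word ends at $k_l$, which also carries $\mathit{end}$.
- For each $y$ and $n$ there is a *chain* of positions $i_0<\cdots<i_r$, where $i_j$ carries $[y,e_n,j]$ and $k_n<i_r<k_{n+1}$. If $e_n$ resets $y$, then $i_0=k_n$. Otherwise $i_0$ is the last position of the preceding chain of $y$.

A nondeterministic finite automaton can check these rules from left to right. Between $k_n$ and $k_{n+1}$ it stores $e_n$, a guess of $e_{n+1}$ (if any), the parity of $n$, and the progress of chains $n$ and $n+1$ of each register. No other chain can have a mark there.

Call a state of this automaton, together with the current marks, a *tile*. We obtain finitely many tiles, a set of initial tiles, and a successor relation. Every schedule comes from a legal tile sequence. Conversely, a legal tile sequence gives a schedule if it has infinitely many base marks or finishes with $\mathit{end}$.

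**The specification.** Take the tiles and $\mathit{sink}$ as atomic propositions. A mark abbreviates the disjunction of the tiles carrying it. Let $\Phi$ say that an initial tile holds. Let $\Psi$ say that exactly one proposition holds and that, for all tiles $z$ and all relevant indices,

$$z\to\neg\bigcirc_{<1}\neg\Big(\mathit{sink}\vee\bigvee_{z'\text{ succeeds }z}z'\Big),\qquad \mathit{sink}\to\neg\bigcirc_{<1}\neg\mathit{sink},\tag{12}$$

$$\beta_i\wedge\neg\mathit{end}\to(\lozenge_{<1})^R(\lozenge_{<\alpha})^R\beta_{1-i},\tag{13}$$

$$[y,e,j-1]\to\neg\lozenge_{<c_j}[y,e,j].\tag{14}$$

**Proof of (b).** Start at a state satisfying $\Phi$. By (13), follow a path of cost less than $H$, all of whose edges cost less than 1, up to its first state with the opposite base mark. Repeat this forever or until $\mathit{end}$ appears.

By (12), the resulting path avoids $\mathit{sink}$ and is a legal tile sequence. It is thus a schedule of a run. Since base marks alternate, our stopping points are its base positions. The cost from $k_n$ to $k_{n+1}$ is therefore $H-\varepsilon_n$ for some $\varepsilon_n>0$.

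Suppose $e_m$ is the last reset of $y$ up to step $n$. Chains $m,\ldots,n$ of $y$ join up, start at $k_m$, and end before $k_{n+1}$. By (11) and (14), their total cost is at least $(n-m+1)H-y(n)$. Hence

$$(n-m+1)H-y(n)\le(n-m+1)H-\varepsilon_m.$$

So $y(n)\ge\varepsilon_m$ until the next reset, and the run is safe.

**Proof of (a).** Take a $B$-good run. Choose numbers $0<\varepsilon_n<1$ such that

$$\varepsilon_m+\cdots+\varepsilon_n<y(n)$$

whenever $e_m$ is the last reset of $y$ up to step $n$. Each $\varepsilon_i$ occurs in finitely many of these conditions. It suffices to take it below $2^{-i-1}$ times each of their right-hand sides.

Place the base marks at the real times $T_0=0$ and $T_{n+1}=T_n+H-\varepsilon_n$. Start each chain where the schedule rules prescribe, and space its marks exactly as in (11). Chain $n$ of $y$ then ends at

$$T_{n+1}+(\varepsilon_m+\cdots+\varepsilon_n)-y(n).$$

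This lies strictly between $T_n$ and $T_{n+1}$, by the choice of the $\varepsilon_i$ and because $y(n)<B<H-1$. Add further times that divide $[T_n,T_{n+1}]$ into $R$ pieces shorter than 1, followed by $R$ pieces shorter than $\alpha$.

All these times form a discrete set, and in increasing order they give a schedule. Make them states, labelled by the corresponding tiles. Join consecutive states at distance $\Delta$ by an edge of possibility $g^{-1}(\Delta)$, which is defined and positive because $\Delta<1\le g(a)$. Add a sink, with an edge of possibility 1 into it from every state, itself included.

The structure is normal and satisfies (12). The subdivisions witness (13). From an occurrence of $[y,e,j-1]$, the first occurrence of $[y,e,j]$ is at cost exactly $c_j$, which gives (14). The structure is finite if the run is. ∎

*Proof of Theorem 2(ii).* By Lemmas 11 and 12, the specification is satisfiable iff the machine has a successful computation. This gives $\Sigma^1_1$-hardness. For a machine without a distinguished location, it is finitely satisfiable iff the machine can halt. This gives $\Sigma^0_1$-hardness.

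Under the additional hypotheses, use the single formula

$$\Phi\wedge\neg Po_{>0}(\lozenge\neg\Psi).$$

The models constructed above satisfy it. Conversely, if $a>0$ or the summand is strict, then by (4) every finite path whose edges cost less than 1 has positive value. By Proposition 1, $\Psi$ holds along every such path from the starting state. The proof of Lemma 12(b) uses $\Psi$ nowhere else. ∎

*Proof of Corollary 3.* Suppose there is no product summand. Add 0 and 1 to the input thresholds, and let $d$ be a common denominator of these and the endpoints. Use $g(x)=d(b-x)$ and $K=g(a)$ in each summand. Then $\log|C|=O(n)$, so Propositions 9 and 10 give the stated bounds.

If $[a,b]$ is a product summand, the thresholds $a+(b-a)/2$ and $a+(b-a)/3$ have generator values $\ln2$ and $\ln3$. Their ratio is irrational, so Theorem 2(ii) applies to single formulae. By negation, validity is $\Pi^1_1$-hard and validity in finite structures is $\Pi^0_1$-hard. Neither is recursively enumerable. ∎

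## V. An illustrative example

We borrow from [1] the setting of a treatment with conditions *poor*, *fair* and *excellent*. Suppose a doctor supplies requirements instead of a transition matrix:

$$\Phi_1=Po_{\ge0.8}\big(\bigcirc(\mathit{fair}\wedge Po_{\ge0.7}(\bigcirc\mathit{excellent}))\big)\ \wedge\ Po_{\le0.55}(\lozenge\mathit{excellent}).$$

By Proposition 1 and continuity, the first conjunct forces the possibility of recovery to be at least $0.8\otimes0.7$. This is $0.7$ for the minimum and $0.56$ for the product, so $\Phi_1$ is inconsistent under both. For the Łukasiewicz t-norm it is $0.5$. A chain $\mathit{poor}\to\mathit{fair}\to\mathit{excellent}$ with possibilities $0.8$ and $0.7$, normalized by an unlabelled sink, is then a model.

Next take the product and the commensurable set $\{\frac12,1\}$. The formula

$$\Phi_2=Po_{=1/2}\big(\square(\mathit{poor}\wedge Po_{<1}(\bigcirc\mathit{poor}))\big)$$

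describes a lasting illness, no further step of which is fully possible. It has no finite model. In a finite structure the edges of such a path would be bounded away from 1, and its value would be 0.

It does have an infinite model. Take *poor* states $s_0,s_1,\ldots$ with $P(s_n,s_{n+1})=1-(n+2)^{-2}$, again normalized by a sink. The first $n$ edges have product $(n+2)/(2n+2)$, which tends to $1/2$.

Along this path, a timer started at $1/2$ takes the values $(n+1)/(n+2)$ and never expires. Every marker placed above it does expire. This is the situation that condition (W1) is designed to recognize.

## VI. Conclusions

For a continuous t-norm and a fixed threshold set, satisfiability of possibilistic specifications over countable structures is decidable exactly when the thresholds are commensurable. On the decidable side, unattained suprema and nested linear-time properties leave the classical complexity unchanged. On the other side, next-step and reachability bounds with two thresholds, together with an invariant, already give $\Sigma^1_1$-hardness. In particular, the complete axiomatization of [3] has no effective counterpart for max-product composition, over either countable or finite structures.

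Three questions are not settled here.

- Theorem 2(ii) covers single formulae only under its additional hypotheses. Single formulae remain to be classified, for example, for the product with positive thresholds only, and for a nilpotent t-norm with incommensurable thresholds.
- Theorem 2(i) concerns countable models. Finite satisfiability for commensurable thresholds is decided in [3] for PoCTL with the minimum, but our game does not decide it in general.
- In the commensurable case the valid formulae form a decidable set, and a natural finitary proof system for them over countable structures remains to be found.
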